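\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Reals}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\ce}{\gamma_{\rm CE}}

\title{Sharp Regret of Adaptive Regulation under Bounded Nonlinear Uncertainty:
The Dual Effect Is Asymptotically Negligible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller facing an unknown plant can spend effort on probing it. We determine how much this can gain in regulating $Y_{t+1}=f(Y_t)+U_t+V_{t+1}$ in $\Reals^n$, where the noise is white Gaussian and $f$ lies in a uniformly bounded set of maps. We assume no smoothness, parametrization or persistent excitation. The set need only be totally bounded in $L^2$ of the noise law, which is also necessary for sublinear minimax regret. We prove that probing gains nothing to leading order. For every prior on the set, certainty equivalence is optimal up to a factor $1+\eps$ and an additive constant. For every infinite such set, the minimax regret is $1+o(1)$ times the minimax cumulative risk of regression from i.i.d.\ samples. If the set is also totally bounded in the uniform norm, the regret is asymptotic to twice the noise variance times a Shannon capacity. This gives sharp constants for sets of finite box dimension and for Sobolev-type ellipsoids. An example shows that probing can win by an unbounded factor once the uncertainty is allowed to grow linearly.
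\end{abstract}

\section{Introduction}

Should a controller experiment on the plant it regulates? Is learning inside a feedback loop harder or easier than learning from independent samples? The first question goes back to Feldbaum \cite{Feldbaum}, who noted that an input both steers and informs, and who called a system \emph{neutral} when the choice of input has no bearing on what is learned. When it has, one speaks of the \emph{dual effect} \cite{BarTse}. The optimal controller then solves a dynamic program on the space of posteriors, and it is rarely known.

The second question is raised by the work of Raginsky \cite{Rag}. Building on Zames \cite{Zames}, he measured prior uncertainty by Kolmogorov entropy and online information by a sum of divergences. His Meta-Theorem gives lower bounds for estimation and for control alike. It does not say whether the bounds are attained, and its application to regulation is confined to linear plants and persistently exciting controllers.

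We answer both questions, to leading order, for the vector form of the nonlinear example in \cite{Rag}:
\begin{align}\label{eq:sys}
Y_{t+1}=f(Y_t)+U_t+V_{t+1}.
\end{align}
The noise is i.i.d.\ with law $\mu=N(0,\sigma^2I_n)$. The unknown map $f$ belongs to a uniformly bounded set $\Lambda$ that is totally bounded in $L^2(\mu)$. Our benchmark is a passive observer who sees noisy values of $f$ at i.i.d.\ points drawn from $\mu$. Under these assumptions we prove the following.
\begin{enumerate}
\item \emph{The system is asymptotically neutral.} For every prior and every controller, the cumulative Bayes prediction error in the loop differs from that of the passive observer by at most $\eps$ times the regret, plus a constant that depends on neither (Theorem~\ref{thm:main}). Certainty equivalence is therefore optimal to leading order.
\item \emph{Controllers and regression estimators can be exchanged.} For a given horizon, each can be replaced by the other at the cost of a factor $1+\eps$ and an additive constant, simultaneously for all $f\in\Lambda$ (Theorem~\ref{thm:transfer}).
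\item \emph{Regret is information.} If $\Lambda$ is infinite and totally bounded in the uniform norm, the minimax regret is $(2\sigma^2+o(1))$ times the capacity of the passive experiment (Theorem~\ref{thm:cap}). If the Kolmogorov entropy is slowly varying, the capacity can be replaced by the entropy itself.
\end{enumerate}
Neither assumption on $\Lambda$ can be dropped. Without total boundedness the minimax regret is linear in time. If boundedness is relaxed to linear growth, one probe can beat certainty equivalence by an unbounded factor (Theorem~\ref{thm:probe}).

Sharp constants in adaptive regulation are classical for linear plants with finitely many parameters, through the work of Nemirovski and Tsypkin \cite{NemTsy}, Lai \cite{Lai} and Guo \cite{Guo}. Those plants are unbounded, and our theorem does not contain their results. For nonparametric $f$, the closest work is that of Juditsky and Nazin \cite{JudNaz} on minimax rates over smoothness classes; see also Portier and Oulidi \cite{PorOul}. More recent regret bounds treat parametric or kernel models of nonlinear plants \cite{Boffi,Kakade,Li} and certainty equivalence in degenerate linear-quadratic problems \cite{Vignola}. In statistics, Grama and Neumann \cite{GraNeu} proved that uncontrolled autoregression is asymptotically equivalent to regression in Le Cam's sense. That notion is stronger than ours, and their theorem needs smoothness. We know of no earlier result that identifies the leading term of the regret, or the value of probing, for a general uncertainty set. The entropy and capacity estimates we use on the passive side are standard \cite{HauOpp,YanBar,Pinsker}. The new part is the reduction to that side.

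The obstacle to such a reduction is that $Y_{t+1}$ plays two roles. It is the response at $Y_t$, and it is the next point at which $f$ is evaluated. Without smoothness it cannot be replaced by a nearby point. We separate the roles by a finite partition of $\Reals^n$. The \emph{cell} of $Y_{t+1}$ serves as the response, and its \emph{position within the cell} serves as the next design point. An adviser who knows $f$ can make this separation exact, using an amount of information that is a small fraction of the regret. A divergence bound of the kind used in \cite{Rag} then shows that the adviser was worth little.

\section{The ingredients: plants, controllers, predictors}

Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ the norm of $L^2(\mu;\Reals^n)$. We write $\mu_\delta=N(\delta,\sigma^2I_n)$ and $\nu(w)=\int w\,d\nu$. Logarithms are natural. Except in Section~\ref{sec:probe}, $\Lambda$ is a set of Borel maps $f:\Reals^n\to\Reals^n$ with
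\begin{align}\label{eq:bdd}
|f(y)|\le B\qquad\text{for all } y\in\Reals^n,\ f\in\Lambda.
\end{align}
A known nominal drift, however unstable, may be added to \eqref{eq:sys}, since the input can absorb it. The words ``infinite'' and ``totally bounded'' refer to $\|\cdot\|$ unless we say otherwise.

The system starts at $Y_1=V_1$. A \emph{controller} $\gamma$ is any sequence of stochastic kernels producing $U_t$ from $(Y^t,U^{t-1})$. Put $\delta_t=f(Y_t)+U_t$ and $\delta_0=U_0=0$. Given $f$ and the past, $Y_{t+1}$ has law $\mu_{\delta_t}$.

The \emph{passive sample} consists of i.i.d.\ pairs $(X_j,Z_j)$ with $X_j\sim\mu$ and $Z_j\sim\mu_{f(X_j)}$ given $X_j$. A \emph{predictor} $g$ chooses a map $g_j:\Reals^n\to\Reals^n$, possibly at random, from the first $j-1$ pairs.

\begin{definition}
The regret of $\gamma$ and the cumulative risk of $g$ are
\begin{align*}
R_T(\gamma,f)=\sum_{t=1}^T\E|\delta_t|^2=\sum_{t=1}^T\big(\E|Y_{t+1}|^2-n\sigma^2\big),
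\qquad
P_T(g,f)=\sum_{j=1}^T\E\|g_j-f\|^2 .
\end{align*}
Their minimax values are $R_T^*=\inf_\gamma\sup_{f\in\Lambda}R_T(\gamma,f)$ and $P_T^*=\inf_g\sup_{f\in\Lambda}P_T(g,f)$.
\end{definition}

A \emph{prior} $\pi$ makes $f=f_\theta\in\Lambda$ random and independent of the noise. Here $\theta$ lies in a standard Borel space and $f_\theta(y)$ is jointly measurable. We write $R_T(\gamma,\pi)$ for the average regret. Let $\bar f_j$ be the posterior mean of $f$ given $j$ passive pairs. The passive Bayes risk is
\begin{align*}
P_T(\pi)=\sum_{j=1}^Tp_j,\qquad p_j=\E\|\bar f_{j-1}-f\|^2,
\end{align*}
and $p_j$ is nonincreasing.

In the loop, let $\hat f_t(y)$ be the posterior mean of $f(y)$ given $Y^{t-1},U^{t-1}$ and $Y_t=y$. Thus $\hat f_t$ is a map bounded by $B$ and determined by $(Y^{t-1},U^{t-1})$. Bayes' formula for it does not involve $\gamma$. By orthogonality,
\begin{align}\label{eq:split}
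R_T(\gamma,\pi)=L_T(\gamma,\pi)+\sum_{t=1}^T\E|U_t+\hat f_t(Y_t)|^2,
\end{align}
where
\begin{align*}
L_T(\gamma,\pi)=\sum_{t=1}^T\ell_t,\qquad \ell_t=\E|f(Y_t)-\hat f_t(Y_t)|^2 .
\end{align*}
The last sum in \eqref{eq:split} is the energy spent on probing. The \emph{certainty-equivalence controller} $\ce$ sets $U_t=-\hat f_t(Y_t)$ and spends none. The dual effect is the dependence of $L_T$ on $\gamma$.

\section{Prelude: the price of advice}

All proofs use $\sigma=1$, to which the general case reduces by rescaling. The proposition and the lemmas are stated in this normalization.

Suppose that an adviser who knows $f$ sends a message $A_t$ after each observation $O_t$. We bound the value of these messages for prediction. As in the Meta-Theorem of \cite{Rag}, the bound is a sum of divergences from auxiliary kernels that we may choose freely. Write $\mmse(\xi|F)=\E|\xi-\E[\xi|F]|^2$.

\begin{proposition}\label{prop:advice}
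Let $f$ be drawn from a prior on $\Lambda$, and let $O_1,A_1,\dots,O_T,A_T,O_{T+1}$ be random elements with $I(f;O^{T+1})<\infty$. Suppose that for each $t\le T$:
\begin{enumerate}
\item $O^t$ determines a point $x_t$, and $O^{t+1}$ determines $f(x_t)+V$, where $V\sim\mu$ is independent of $(f,O^t,A^t)$;
\item $A^t\to(f,O^t)\to O_{t+1}$ is a Markov chain.
\end{enumerate}
For any kernels $\QQ_{A_t|O^t,A^{t-1}}$, define the \emph{price}
\begin{align*}
J=\sum_{t=1}^T\E\,D\big(\PP_{A_t|f,O^t,A^{t-1}}\big\|\QQ_{A_t|O^t,A^{t-1}}\big).
\end{align*}
Then
\begin{align*}
\sum_{t=1}^T\mmse\big(f(x_t)\big|O^t\big)\le\sum_{t=1}^T\mmse\big(f(x_t)\big|O^t,A^t\big)+2(1+B^2)J .
\end{align*}
\end{proposition}

\begin{proof}
Let $|\xi|\le B$, and let $V\sim\mu$ be independent of $(\xi,F,G)$. By Hoeffding's lemma, the law of $\xi+V$ given $F$ is sub-Gaussian with variance proxy $1+B^2$ in every direction. By the Donsker--Varadhan inequality, any law at divergence $D$ from it has a mean at squared distance at most $2(1+B^2)D$ from $\E[\xi|F]$. Apply this to the law given $(F,G)$ and average:
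\begin{align}\label{eq:transport}
\mmse(\xi|F)-\mmse(\xi|F,G)=\E\big|\E[\xi|F,G]-\E[\xi|F]\big|^2\le2(1+B^2)\,I(G;\xi+V|F).
\end{align}
By the first hypothesis, it remains to show that $\sum_tI(A^t;O_{t+1}|O^t)\le J$. We may assume $J<\infty$. The second hypothesis and the chain rule give
\begin{align*}
\sum_{t=1}^TI(A^t;O_{t+1}|O^t)
&=\sum_{t=1}^T\big[I(f;O_{t+1}|O^t)-I(f;O_{t+1}|O^t,A^t)\big]\\
&=I(f;O^{T+1})-I(f;O^{T+1},A^T)+\sum_{t=1}^TI(f;A_t|O^t,A^{t-1}).
\end{align*}
The first difference is nonpositive. Each term of the last sum is at most the corresponding term of $J$.
\end{proof}

We shall use this in the loop, with $O_t=(Y_t,U_t)$, and for the passive sample, with $O_1=X_1$ and $O_{j+1}=(Z_j,X_{j+1})$. In both cases $I(f;O^{T+1})\le TB^2/2$.

\section{The Neutrality Theorem}

\begin{theorem}\label{thm:main}
Let $\Lambda$ satisfy \eqref{eq:bdd} and be totally bounded. For every $\eps>0$ there is a finite $C=C(\eps,\Lambda,B,\sigma,n)$ such that, for all priors $\pi$ on $\Lambda$, all controllers $\gamma$ and all $T$,
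\begin{align}\label{eq:main}
\big|L_T(\gamma,\pi)-P_T(\pi)\big|\le\eps\,R_T(\gamma,\pi)+C .
\end{align}
\end{theorem}

The proof uses four lemmas, which are proved in the appendices. For a finite partition of $\Reals^n$ into cells $c$, let $[y]$ be the cell of $y$ and let $\mu_\delta^c=\mu_\delta(\cdot\,|c)$. The first lemma says that the position within a cell carries little information about a shift.

\begin{lemma}\label{lm:cells}
For all $K'<\infty$ and $\kappa>0$ there is a finite Borel partition, with $\mu(c)>0$ for each cell, such that
\begin{align*}
\sum_c\mu_\delta(c)\,D(\mu_\delta^c\|\mu^c)\le\kappa|\delta|^2\qquad\text{whenever }|\delta|\le K'.
\end{align*}
\end{lemma}

The second lemma turns a sample from one law into a sample from a nearby law. It uses the maximal coupling, made to fail deliberately with a small probability $\eta$. The price is then governed by the divergence, where one would otherwise pay the larger total variation distance. This device was suggested by the resampling argument of Liu, van Handel and Verd\'u \cite{LHV}.

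\begin{lemma}\label{lm:couple}
Let $p\ll q$ be probability densities and $0<\eta<1$. Put $\tilde p=p-(1-\eta)(p\wedge q)$, $\tilde q=q-(1-\eta)(p\wedge q)$ and $m=\int\tilde p=\int\tilde q$. Let $\Gamma_{p,q}$ be the law of $(S,X,Y)$ under which
\begin{itemize}
\item on $\{S=0\}$, $X=Y$ has subprobability density $(1-\eta)(p\wedge q)$;
\item on $\{S=1\}$, $(X,Y)$ has subprobability density $\tilde q(x)\tilde p(y)/m$.
\end{itemize}
Then $X\sim q$, $Y\sim p$, and
\begin{align}\label{eq:c1}
D(\Gamma_{p,q}\|\Gamma_{q,q})\le\frac3\eta D(p\|q).
\end{align}
Moreover, if $0\le w\le W$, then
\begin{align}\label{eq:c2}
\max\big\{\E[Sw(X)],\E[Sw(Y)]\big\}\le2\eta\,\E w(Y)+\frac{2W}\eta D(p\|q).
\end{align}
\end{lemma}

The third lemma compares errors under the nominal and the shifted design.

\begin{lemma}\label{lm:design}
For all $\eta,W>0$ there is $r_0>0$ such that, for every $\delta\in\Reals^n$ and every Borel $w$ with $0\le w\le W$,
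\begin{align}
\mu(w)\wedge r_0&\le(1+\eta)\mu_\delta(w)+\eta|\delta|^2,\label{eq:d1}\\
\mu_\delta(w)&\le(1+\eta)\mu(w)+\eta|\delta|^2\qquad\text{if }\mu(w)\le r_0.\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\pi,\gamma,T$ and drop $\pi,\gamma$ from the notation. We may assume that $R_T<\infty$ and that $U_t=0$ for $t>T$. Fix $\eta\in(0,1/3]$ and put $\alpha=(1-\eta)/(1+\eta)\ge1/2$. Constants hidden in $O(\cdot)$ depend only on $B$. The letter $C$ denotes constants that do not depend on $\pi,\gamma,T$.

\smallskip\noindent\emph{Step 1: cells, counts and a pilot estimate.}
Let $K=B+1/\eta$, and take the partition of Lemma~\ref{lm:cells} for $K'=K+B$ and $\kappa=\eta^2$. Call time $t$ \emph{exceptional} if $|U_{t-1}|>K$, and \emph{ordinary} otherwise. At an exceptional time $|\delta_{t-1}|>1/\eta$, so
\begin{align}\label{eq:exc}
\E\,\#\{t\le T+1:\ t\text{ is exceptional}\}\le\eta^2R_T .
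\end{align}
Let $c_t=[Y_t]$. Put $\nu_t=\mu^{c_t}$ at ordinary times and $\nu_t=\mu_{U_{t-1}}^{c_t}$ at exceptional times. This law can be computed without knowing $f$. Let $D_t=D(\mu_{\delta_{t-1}}^{c_t}\|\nu_t)$. Its average over $c_t$ is at most $\eta^2|\delta_{t-1}|^2$ at an ordinary time. At an exceptional time it is at most $D(\mu_{\delta_{t-1}}\|\mu_{U_{t-1}})\le B^2/2$, by the chain rule. Hence
\begin{align}\label{eq:D}
\sum_{t\le T+1}\E D_t=O(\eta^2)R_T .
\end{align}

Let $N_t(c)=\#\{s\le t:c_s=c\}$. Say that $N_t$ is \emph{balanced} if $|N_t(c)-t\mu(c)|\le\eta t\mu(c)$ for all $c$.

\begin{lemma}\label{lm:counts}
There are $C_1,b>0$, depending only on $\eta$, $B$ and the partition, such that
\begin{align}
\sum_{t\le T}\PP(N_t\text{ is not balanced})&\le C_1(1+R_T),\label{eq:n1}\\
\sum_{t\le T}\PP\big(\min_cN_t(c)<bt\big)&\le C_1+2\eta^2R_T.\label{eq:n2}
\end{align}
\end{lemma}

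The passive counts $M_j(c)=\#\{i\le j:X_i\in c\}$ correspond to $\delta_t\equiv0$, so they satisfy \eqref{eq:n1} with $R_T=0$.

Take $r_0$ from Lemma~\ref{lm:design} with $W=4B^2$. Only now choose $r>0$, so small that
\begin{align}\label{eq:r}
4r^2\le r_0,\qquad r^2C_1\le\eta .
\end{align}
Let $\tilde f_j$ be the least-squares estimate from $j$ passive pairs over a finite $r/2$-net of $\Lambda$. If $\|g-f\|>r$ and $\|g_0-f\|\le r/2$, then $|Z-g(X)|^2-|Z-g_0(X)|^2$ has mean at least $3r^2/4$. It is sub-Gaussian with a parameter depending only on $B$. A union bound over the net gives
\begin{align}\label{eq:pilot}
\PP(\|\tilde f_j-f\|>r)\le Ce^{-j/C}.
\end{align}
This is the only use of total boundedness. Let $\Pi_j$ be the projection onto the $\|\cdot\|$-ball of radius $r$ about $\tilde f_j$. The map $\Pi_jg$ is a convex combination of $g$ and $\tilde f_j$, so it is bounded by $B$ if $g$ is. Also
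\begin{align}\label{eq:proj}
\|\Pi_jg-f\|\le\|g-f\|\wedge2r\qquad\text{when }\|\tilde f_j-f\|\le r .
\end{align}

\smallskip\noindent\emph{Step 2: the loop and the passive sample on one probability space.}
Draw $f\sim\pi$, and draw $c_1$ with probabilities $\mu(c)$. Round $t=1,2,\dots$ has four parts.
\begin{enumerate}
\item[(a)] Let $p=\mu_{\delta_{t-1}}^{c_t}$ and $q=\mu^{c_t}$. If $t$ is ordinary, draw $(S_t,X_t',Y_t)\sim\Gamma_{p,q}$. Otherwise set $S_t=1$ and draw $X_t'\sim q$ and $Y_t\sim p$ independently.
\item[(b)] Draw $U_t$ from $\gamma$, given $(Y^t,U^{t-1})$.
\item[(c)] Draw $Z_t'\sim\mu_{f(X_t')}$.
\item[(d)] If $S_t=0$, set $c_{t+1}=[Z_t'+U_t]$. If $S_t=1$, draw $c_{t+1}$ afresh with probabilities $\mu_{\delta_t}(c)$.
\end{enumerate}
Condition on $f$ and everything up to (b). For either value of $S_t$, the cell $c_{t+1}$ has probabilities $\mu_{\delta_t}(c)$, and so $Y_{t+1}\sim\mu_{\delta_t}$. Thus $(f,Y,U)$ has exactly the law of the closed loop.

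Given $f$ and everything before round $t$, the pair $(X_t',Z_t')$ is distributed as a passive pair conditioned on $X\in c_t$. Append it to a list kept for the cell $c_t$. Every list is infinite almost surely, because $U_t=0$ eventually. Given $f$, the entries of all the lists are independent, and those of list $c$ have the law of a passive pair conditioned on $X\in c$. To see this, attach to each of finitely many list positions a bounded nonnegative function of mean one under that law. The product of these functions over the positions filled so far is a bounded martingale, so the full product has mean one. This is the familiar array representation of a Markov chain \cite{Bill}.

Finally, draw i.i.d.\ labels $d_1,d_2,\dots$ with probabilities $\mu(c)$, independently of everything else. Let $(X_j,Z_j)$ be the first unused entry of list $d_j$. Given $f$, this sequence is exactly a passive sample.

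Put $w_t=|f-\hat f_t|^2\le4B^2$. This function is fixed before round $t$, and $\E w_t(Y_t)=\ell_t$. From \eqref{eq:c2}, \eqref{eq:exc}, \eqref{eq:D} and $L_T\le R_T$ we get
\begin{align}\label{eq:S}
\sum_{t\le T}\E\big[S_t\big(w_t(X_t')+w_t(Y_t)\big)\big]=O(\eta)R_T .
\end{align}
We shall also use the following fact, obtained by comparing a sum with an integral. If $a_1\ge a_2\ge\dots\ge0$, then
\begin{align}\label{eq:slow}
\sum_{j=0}^{T-1}a_{\lfloor\alpha j\rfloor+1}\le a_1+\alpha^{-1}\sum_{t=1}^Ta_t .
\end{align}

\smallskip\noindent\emph{Step 3: an advised passive observer runs the loop.}
The rounds of Step 2 can also be generated from a passive sample. In round $t$, let $(X_t',Z_t')$ be the first unused pair whose design point lies in $c_t$. The adviser uses fresh randomness to draw $(S_t,Y_t)$ from the conditional law in (a) given $X_t'$, and then carries out (b) and (d).

The adviser first announces $c_1$. Whenever a new passive pair is complete, it performs, in order, as many of the rounds $1,\dots,T$ as the available pairs permit, and announces its draws. The observer can tell when the adviser stops, and the hypotheses of Proposition~\ref{prop:advice} hold. We choose the auxiliary kernels draw by draw.
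\begin{itemize}
\item For $c_1$ and $U_t$ use the true kernels, which do not involve $f$.
\item For $(S_t,Y_t)$ at an ordinary time use $\Gamma_{q,q}$ given $X_t'$. By \eqref{eq:c1} and the chain rule, the divergence averaged over $X_t'$ is at most $3D_t/\eta$. At an exceptional time use $S_t=1$ and $Y_t\sim\nu_t$, with divergence $D_t$.
\item If $S_t=0$, then $c_{t+1}$ is determined by what the observer knows. If $S_t=1$, use the cell of a point drawn from $\mu_{\hat f_t(Y_t)+U_t}$. The divergence is at most $w_t(Y_t)/2$.
\end{itemize}
By the chain rule, the price is at most the expected sum of these nonnegative terms over all $T$ rounds. By \eqref{eq:D} and \eqref{eq:S}, it is $O(\eta)R_T$.

Let $e_t=\E[\|\hat f_t-f\|^2\wedge4r^2]$ and $e_t^*=\min_{s\le t}e_s$. Apply \eqref{eq:d1} conditionally on $(f,Y^{t-1},U^{t-1})$ to get
\begin{align}\label{eq:e}
e_t\le(1+\eta)\ell_t+\eta\,\E|\delta_{t-1}|^2 .
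\end{align}
Suppose that $j<T$ pairs are complete, and let $t=\lfloor\alpha j\rfloor$. If $N_t$ and $M_j$ are both balanced, then
\begin{align*}
N_t(c)\le(1-\eta)j\mu(c)\le M_j(c)\qquad\text{for all }c.
\end{align*}
In that case $t$ rounds have been performed, and the observer knows $\hat f_1,\dots,\hat f_{t+1}$.

Let $s\le t+1$ be a deterministic index with $e_s=e^*_{t+1}$. The observer predicts with $\Pi_j\hat f_s$ if $\hat f_s$ is known, and with $\tilde f_j$ otherwise. The point $X_{j+1}$ is independent of this map and of $f$. By \eqref{eq:proj}, the mean squared error is at most
\begin{align*}
e^*_{t+1}+4r^2\,\PP(N_t\text{ or }M_j\text{ is not balanced})+4B^2\,\PP(\|\tilde f_j-f\|>r).
\end{align*}
Sum over $j<T$. Each value of $t$ occurs at most twice. By \eqref{eq:n1} and \eqref{eq:r}, the middle terms add up to at most $12\eta(1+R_T)$. The last terms add up to at most $C$, by \eqref{eq:pilot}. Now use \eqref{eq:slow}, \eqref{eq:e} and $L_T\le R_T$, and remove the advice by Proposition~\ref{prop:advice}. This gives
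\begin{align}\label{eq:half1}
P_T\le L_T+O(\eta)R_T+C .
\end{align}

\smallskip\noindent\emph{Step 4: an advised observer of the loop extracts the passive sample.}
Return to the space of Step 2, with $O_t=(Y_t,U_t)$. Let $A_1$ be the sequence of labels, which has price zero, and let $A_{t+1}=(S_t,X_t',Z_t')$. By Step 2, the hypotheses of Proposition~\ref{prop:advice} hold.

We need the law of $A_{t+1}$ given $(f,O^{t+1},A^t)$. Given $f$, the earlier rounds and $Y_t$, the pair $(U_t,c_{t+1})$ is independent of $(S_t,X_t')$. Also, $O_{t+1}$ depends on round $t$ only through $(Y_t,U_t,c_{t+1})$. The true laws and our auxiliary kernels are therefore as follows.
\begin{itemize}
\item $(S_t,X_t')$ has the conditional law in (a) given $Y_t$. At an ordinary time use $\Gamma_{q,q}$ given $Y_t$, with average divergence at most $3D_t/\eta$. At an exceptional time the true law does not involve $f$.
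\item If $S_t=0$, then $Z_t'+U_t\sim\mu_{\delta_t}^{c_{t+1}}$. Use $\nu_{t+1}$, with divergence $D_{t+1}$.
\item If $S_t=1$, then $Z_t'\sim\mu_{f(X_t')}$. Use $\mu_{\hat f_t(X_t')}$, with divergence $w_t(X_t')/2$.
\end{itemize}
The price is again $O(\eta)R_T$.

For $0\le t\le T-2$ we predict $f(Y_{t+2})$ by $g(Y_{t+2})$, where the map $g$ is determined by $(O^{t+1},A^{t+1})$. These data reveal the first $i$ passive pairs whenever $M_i(c)\le N_t(c)$ for all $c$. Let $j=\lfloor\alpha t\rfloor$ and $k=\lfloor bt\rfloor$. Then $\bar f_j$ is known if $N_t$ and $M_j$ are balanced, and $\tilde f_k$ is known if $\min_cN_t(c)\ge bt$. Set $g=\Pi_k\bar f_j$ if both are known, $g=\tilde f_k$ if only $\tilde f_k$ is known, and $g=0$ otherwise.

Let $G_t$ be the event that $\min_cN_t(c)\ge bt$ and $\|\tilde f_k-f\|\le r$. It is determined by $(f,O^{t+1},A^{t+1})$, and given these variables $Y_{t+2}\sim\mu_{\delta_{t+1}}$. On $G_t$ we have $\|g-f\|^2\le4r^2\le r_0$. So \eqref{eq:d2} and \eqref{eq:proj} bound the mean squared error by
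\begin{align*}
(1+\eta)\big[p_{j+1}+4r^2\,\PP(N_t\text{ or }M_j\text{ is not balanced})\big]+\eta\,\E|\delta_{t+1}|^2+4B^2\,\PP(G_t^c).
\end{align*}
By \eqref{eq:n2} and \eqref{eq:pilot}, $\sum_t\PP(G_t^c)\le C+2\eta^2R_T$. The error at time $1$ is at most $B^2$. Summing as in Step 3 and removing the advice, we find
\begin{align*}
L_T\le(1+\eta)\alpha^{-1}P_T+O(\eta)R_T+C .
\end{align*}
By \eqref{eq:half1}, $P_T\le O(1)R_T+C$. Hence $L_T\le P_T+O(\eta)R_T+C$. Together with \eqref{eq:half1}, this proves \eqref{eq:main} once $\eta$ is small enough.
\end{proof}

We have $L_T\le R_T$ for every controller, with equality for $\ce$. Theorem~\ref{thm:main} therefore solves the Bayesian dual control problem to leading order.

\begin{corollary}\label{cor:ce}
Under the assumptions of Theorem~\ref{thm:main}, for $0<\eps<1$ and all $\pi$ and $T$,
\begin{align*}
\frac{P_T(\pi)-C}{1+\eps}\le\inf_\gamma R_T(\gamma,\pi)\le R_T(\ce,\pi)\le\frac{P_T(\pi)+C}{1-\eps}.
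\end{align*}
In particular, if $P_T(\pi)\to\infty$, the optimal regret and the regret of certainty equivalence are both $(1+o(1))P_T(\pi)$.
\end{corollary}

\section{Fundamental limits of adaptive regulation}

\subsection{Controllers and predictors can be exchanged}

The constant in Theorem~\ref{thm:main} is the same for all priors. This lets us pass to bounds that hold for each plant.

\begin{theorem}\label{thm:transfer}
Let $\Lambda$ satisfy \eqref{eq:bdd} and be totally bounded. For every $\eps>0$ there is $C<\infty$ such that the following hold for each horizon $T$.
\begin{enumerate}
\item For every predictor $g$ there is a controller $\gamma$, with $|U_t|\le B$, such that $R_T(\gamma,f)\le(1+\eps)P_T(g,f)+C$ for all $f\in\Lambda$.
\item For every controller $\gamma$ there is a predictor $g$ such that $P_T(g,f)\le(1+\eps)R_T(\gamma,f)+C$ for all $f\in\Lambda$.
\end{enumerate}
\end{theorem}

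\begin{proof}
We use a form of the minimax theorem, proved in Appendix~\ref{app:minimax}.

\begin{lemma}\label{lm:minimax}
Let $\mathcal R$ be either the set of functions $R_T(\gamma,\cdot)$ with $|U_t|\le B$, or the set of functions $P_T(g,\cdot)$ with $|g_j|\le B$. Let $h:\Lambda\to[0,\infty]$. Suppose that for each finitely supported $\pi$ there is $\rho\in\mathcal R$ with $\pi(\rho)\le\pi(h)$. Then some $\rho\in\mathcal R$ satisfies $\rho\le h+2$ on $\Lambda$.
\end{lemma}

For the first claim take $h=(P_T(g,\cdot)+C)/(1-\eps)$. By Corollary~\ref{cor:ce}, the controller $\ce$ verifies the hypothesis of the lemma. For the second take $h=(1+\eps)R_T(\gamma,\cdot)+C$ and use the passive posterior mean. Then rename $\eps$ and $C$.
\end{proof}

Thus a bound on cumulative regression risk over $\Lambda$, such as an oracle inequality or a bound that adapts to unknown smoothness, carries over to regulation with its leading constant. The same holds for impossibility results.

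\subsection{Regret, capacity and Kolmogorov entropy}

Let $H(a)$ be the logarithm of the largest size of an $a$-separated subset of $(\Lambda,\|\cdot\|)$. Define the critical separation and the capacity by
\begin{align*}
a_T=\inf\{a>0:\sigma^2H(a)\le Ta^2\},\qquad
\Cp_T=\sup_\pi I_T(\pi),\qquad I_T(\pi)=I(f;X^T,Z^T).
\end{align*}

\begin{theorem}\label{thm:cap}
Let $\Lambda$ be infinite and satisfy \eqref{eq:bdd}. The following hold as $T\to\infty$.
\begin{enumerate}
\item If $\Lambda$ is not totally bounded, then $\liminf R_T^*/T>0$.
\item If $\Lambda$ is totally bounded, then $R_T^*\sim P_T^*$. Both are of order $Ta_T^2=o(T)$, with constants depending only on $B/\sigma$.
\item If $\Lambda$ is totally bounded in the uniform norm, then $R_T^*\sim2\sigma^2\Cp_T$. If moreover $H(a/2)/H(a)\to1$ as $a\to0$, then $R_T^*\sim2\sigma^2H(a_T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) For some $a>0$ and every $N$, there is a prior uniform on $N$ points that are $a$-separated. For densities $p,q$ we have $q\le2p+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le D(p\|q)$. Hence $\mu(w_t)\le2\mu_{\delta_{t-1}}(w_t)+4B^2|\delta_{t-1}|^2$, and
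\begin{align*}
\sum_{t\le T}\E\|\hat f_t-f\|^2\le(2+4B^2)R_T(\gamma,\pi).
\end{align*}
Suppose that $R_T(\gamma,\pi)\le a^2T/(16+32B^2)$. Then some $\hat f_t$ is at distance less than $a/2$ from $f$ with probability at least $1/2$. As in \cite{Rag}, Fano's inequality gives $\frac12\log N\le TB^2/2+\log2$. This is false for large $N$.

2) Comparing $Z_j$ with the kernel $\mu_{\bar f_{j-1}(X_j)}$ shows that $2I_T(\pi)\le P_T(\pi)$. Inequality \eqref{eq:transport} with $G=f$ shows that $P_T(\pi)\le2(1+B^2)I_T(\pi)$. With Lemma~\ref{lm:minimax} for a constant $h$, we get
\begin{align}\label{eq:PC}
2\Cp_T\le P_T^*\le2(1+B^2)\Cp_T+2 .
\end{align}
Next we recall the bounds of \cite{HauOpp,YanBar}. For some $c=c(B)>0$ and all $a>0$,
\begin{align}\label{eq:HO}
\min\{H(a),cTa^2\}-\log2\le\Cp_T\le H(a)+Ta^2/2 .
\end{align}
For the upper bound, compare the law of the sample with the uniform mixture over a maximal $a$-separated set. For the lower bound, let $f,f'$ be independent and uniform on a largest such set, and let $\lambda_f$ be the likelihood of the sample. The Donsker--Varadhan and Jensen inequalities give $I_T\ge-\log\E\sqrt{\lambda_{f'}/\lambda_f}$. This expectation is at most $e^{-H(a)}+e^{-cTa^2}$, because $\mu(e^{-|f-f'|^2/8})\le1-c\|f-f'\|^2$.

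We have $a_T\to0$, and by definition
\begin{align}\label{eq:aT}
H(2a_T)\le4Ta_T^2,\qquad H(a_T/2)>Ta_T^2/4 .
\end{align}
Since $\Lambda$ is infinite, $Ta_T^2\to\infty$. So \eqref{eq:PC} and \eqref{eq:HO} show that $P_T^*$ has order $Ta_T^2$. Theorem~\ref{thm:transfer} then gives $R_T^*\sim P_T^*$.

3) Take a $b$-net of $\Lambda$ in the uniform norm, with $N_b$ elements. Let $\pi$ be finitely supported, and let the only advice be the element of the net nearest to $f$. Its price is at most $\log N_b$. After this element is subtracted, \eqref{eq:transport} applies with $b$ in place of $B$. Conditioning on a function of $f$ does not increase $I_T(\pi)$. Hence
\begin{align}\label{eq:unif}
P_T(\pi)\le2(1+b^2)I_T(\pi)+2(1+B^2)\log N_b .
\end{align}
As $b$ is arbitrary, Lemma~\ref{lm:minimax} and \eqref{eq:PC} give $P_T^*\sim2\Cp_T$.

If $H(a/2)/H(a)\to1$, then $H(ka_T)\sim H(a_T)$ for each fixed $k>0$. By \eqref{eq:aT}, $H(a_T)$ has the order of $Ta_T^2$. Use $a=ka_T$ on the left of \eqref{eq:HO} and $a=a_T/k$ on the right. Letting $T\to\infty$ and then $k\to\infty$ gives $\Cp_T\sim H(a_T)$.
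\end{proof}

\subsection{Three sharp asymptotics}

\begin{enumerate}
\item \emph{Finite dimension.} Let $\Lambda$ be totally bounded in the uniform norm, with $H(a)\sim d\log(1/a)$ for some $d>0$. Then $\log(1/a_T)\sim\frac12\log T$, so
\begin{align*}
R_T^*\sim d\sigma^2\log T .
\end{align*}
This has the form of the logarithm law of \cite{NemTsy,Lai,Guo}. Here $d$ need not be an integer, and no parametrization is involved.

\item \emph{Ellipsoids.} Let $\varphi_1,\varphi_2,\dots$ be uniformly bounded and orthonormal in $L^2(\mu;\Reals^n)$. For $\beta>1/2$ and $Q>0$ let $\Lambda=\{\sum_k\theta_k\varphi_k:\sum_kk^{2\beta}\theta_k^2\le Q\}$. Then
\begin{align}\label{eq:ell}
R_T^*\sim2\beta\sigma^2\left(\frac{(2\beta+1)\,Q\,T}{2\beta\sigma^2}\right)^{1/(2\beta+1)} .
\end{align}
This is the counterpart for regulation of Pinsker's theorem \cite{Pinsker}. The capacity is computed in Appendix~\ref{app:ell}.

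\item \emph{Discontinuous plants.} Let $n=1$, and partition $\Reals$ into sets $E_k$ with $\mu(E_k)=2^{-k}$, $k\ge1$. Let $\Lambda$ consist of the maps that equal $B$ or $-B$ on each $E_k$. Let $m_j$ be the Bayes mean squared error for a uniform $\pm B$ after $j$ noisy observations. The Bayes predictor for independent uniform signs has constant risk, so it is minimax. Hence $P_T^*=\sum_k\E\sum_{j<K_k}m_j$, where $K_k$ is binomial with parameters $T$ and $2^{-k}$. The $m_j$ are summable, and so
\begin{align*}
R_T^*\sim\Big(\sum_{j\ge0}m_j\Big)\log_2T .
\end{align*}
Here $\Cp_T\sim\log T$, while $m_0=B^2$ can be arbitrarily large. The capacity formula thus needs its extra hypothesis, although the equivalence with regression still gives the constant.
\end{enumerate}

\section{When probing pays}\label{sec:probe}

Under \eqref{eq:bdd}, one nat of information saves a bounded amount of regret, so a long excursion cannot repay its cost. With unbounded uncertainty it can, even when every plant in the set is stable.

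\begin{theorem}\label{thm:probe}
Let $n=\sigma=1$ and $0<\rho\le1/4$. There is a totally bounded set $\Lambda$ of maps with $|f(y)|\le\rho|y|$, together with priors $\pi_x$, horizons $T_x$ and controllers $\gamma_x$ indexed by large integers $x$, such that
\begin{align*}
R_{T_x}(\gamma_x,\pi_x)=O(x^2),\qquad
\min\big\{P_{T_x}(\pi_x),\,R_{T_x}(\ce,\pi_x)\big\}=\Omega(x^2\log x).
\end{align*}
\end{theorem}

\begin{proof}
Let $m=\lfloor\frac12\log_2x\rfloor$, and split $[x,x+1)$ into equal intervals $I_1,\dots,I_m$. For $b\in\{0,1\}^m$, let $f_b$ equal $\rho xb_i$ on $I_i$, equal $\rho x\sum_ib_i2^{-i}$ on $[3x,5x]$, and vanish elsewhere. Let $\pi_x$ be uniform on these maps, and let $\Lambda$ collect them over all $x$. Each $x$ contributes finitely many maps, and their $L^2(\mu)$ norms tend to zero. So $\Lambda$ is totally bounded. Put $T_x=\lceil e^{2x^2}\rceil$.

The controller $\gamma_x$ sets $U_1=4x$ and $U_2=0$, and uses certainty equivalence afterwards. The first two steps cost $O(x^2)$. The possible values of $f_b$ on $[3x,5x]$ are at least $\rho\sqrt x$ apart. Hence $Y_3$ reveals $b$ except with probability $e^{-\Omega(x)}$. By Fano's inequality, the conditional entropy of $b$ is then $O(1)$. Apply Proposition~\ref{prop:advice} from time $3$ on, with advice $b$ and $B=\rho x$. It bounds all the remaining regret by $O(x^2)$.

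Under $\ce$ we always have $|\delta_t|\le x/4$. The probability of reaching $[3x,\infty)$ by time $T_x$ is therefore at most $T_xe^{-(11x/4)^2/2}\to0$. For large $x$, each $I_i$ is hit at each step with conditional probability at least $e^{-x^2}$. So with probability $1-o(1)$, every $I_i$ is visited by time $T_x$ and $[3x,5x]$ is not. At a first visit to $I_i$ that precedes all visits to $[3x,5x]$, the likelihood does not depend on $b_i$. The posterior variance of $f(Y_t)$ is then $\rho^2x^2/4$. The regret is thus at least $(1-o(1))m\rho^2x^2/4$. The same argument applies to the passive sample.
\end{proof}

\section{Conclusion}

For the system \eqref{eq:sys} with Gaussian noise and a uniformly bounded, totally bounded uncertainty set, adaptive regulation and passive regression have the same cost to leading order, and certainty equivalence attains the Bayes optimum. For infinite sets that are totally bounded in the uniform norm, each nat of capacity costs $2\sigma^2$ in regret. This is the exchange rate between regret and divergence that appears in the lower bound of \cite{Rag}.

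The additive constants in our proof are large, and the minimax controller depends on the horizon and comes from an existence argument. We have not treated longer memory, unknown input gains or other noise laws. It also remains to find the growth rate, between bounded and linear, at which probing starts to pay, and to decide whether a Lipschitz condition restores neutrality for unbounded plants.

\appendices

\section{Proof of Lemma~\ref{lm:cells}}

Let $\bar y$ be the $\mu$-mean of the cell of $y$, and let $h^2=\mu(|y-\bar y|^2)$. Tile a large cube by small cubes, and take its complement as one more cell. This makes $h$ as small as we wish.

Let $D_0$ be the divergence between the cell probabilities of $\mu_\delta$ and $\mu$. By the chain rule, the sum in the lemma equals $|\delta|^2/2-D_0$. By the Donsker--Varadhan and Jensen inequalities,
\begin{align*}
D_0\ge\mu_\delta(\delta\cdot\bar y)-\log\mu(e^{\delta\cdot\bar y})\ge|\delta|^2/2-\mu_\delta\big(\delta\cdot(y-\bar y)\big).
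\end{align*}
Let $\lambda=d\mu_\delta/d\mu$. Since $\mu(y-\bar y)=0$, the sum is at most
\begin{align*}
\mu\big((\lambda-1)\,\delta\cdot(y-\bar y)\big)\le\big(e^{|\delta|^2}-1\big)^{1/2}|\delta|\,h\le h\,e^{K'^2/2}|\delta|^2 .
\end{align*}
Take $h\le\kappa e^{-K'^2/2}$.

\section{Proof of Lemma~\ref{lm:couple}}

The marginals follow from the definition. Let $u=p/q$ and $\phi(u)=u\log u-u+1\ge0$, so that $D(p\|q)=\int q\phi(u)$. Direct expansion gives
\begin{align*}
D(\Gamma_{p,q}\|\Gamma_{q,q})=(1-\eta)\int q\phi(u\wedge1)+\eta\int q\phi\Big(\frac{\tilde p}{\eta q}\Big)+\eta\int q\phi\Big(\frac{\tilde q}{\eta q}\Big)-\eta\phi\Big(\frac m\eta\Big).
\end{align*}
For $u\le1$, the ratios $\tilde p/(\eta q)$ and $\tilde q/(\eta q)$ equal $u$ and $1+(1-\eta)(1-u)/\eta$. For $u>1$ they equal $1+(u-1)/\eta$ and $1$. So each ratio is either $1$, or has the form $1+x$ with $x\ge u-1$ and $|x|\le|u-1|/\eta$. The function $\phi(1+x)/x^2=\int_0^1(1-s)(1+sx)^{-1}ds$ is decreasing on $[-1,\infty)$. Hence $\phi$ of each ratio is at most $\phi(u)/\eta^2$, which proves \eqref{eq:c1}.

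Next,
\begin{align*}
|p-q|=2\sqrt{p\wedge q}\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2\le\eta(p\wedge q)+\frac2\eta(\sqrt p-\sqrt q)^2 .
\end{align*}
Both $\tilde p$ and $\tilde q$ are at most $\eta(p\wedge q)+|p-q|$, and therefore at most $2\eta p+\frac2\eta(\sqrt p-\sqrt q)^2$. Integrate against $w$ and use $\int(\sqrt p-\sqrt q)^2\le D(p\|q)$. This gives \eqref{eq:c2}.

\section{Proof of Lemma~\ref{lm:design}}

Under $\mu$ and $\mu_\delta$, the variable $\log(d\mu_\delta/d\mu)$ is Gaussian with mean $\mp|\delta|^2/2$ and variance $|\delta|^2$. The probability that its modulus exceeds $\log(1+\eta)$ is thus $o(|\delta|^2)$ under both laws as $\delta\to0$. Choose $d>0$ so that this probability is at most $\eta|\delta|^2/W$ for $|\delta|\le d$. For such $\delta$, both inequalities follow by splitting the integral according to this event.

Now let $|\delta|>d$. Then \eqref{eq:d1} holds as soon as $r_0\le\eta d^2$. Inequality \eqref{eq:d2} is trivial if $\eta|\delta|^2\ge W$. Otherwise, Cauchy--Schwarz gives
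\begin{align*}
\mu_\delta(w)\le\big(e^{|\delta|^2}W\mu(w)\big)^{1/2}\le\big(e^{W/\eta}Wr_0\big)^{1/2},
\end{align*}
which is at most $\eta d^2$ for small $r_0$.

\section{Proof of Lemma~\ref{lm:counts}}

For an i.i.d.\ sequence with law $\mu$, let $\tau$ be the last time at which the counts are not balanced. By Hoeffding's inequality, $\E e^{\lambda\tau}\le C'$ for some $\lambda>0$ and $C'<\infty$. In the loop, the chain rule and convexity give $D(\PP_{Y^T}\|\mu^{\otimes T})\le R_T/2$; this is the link between regret and divergence used in \cite{Rag}. Apply the Donsker--Varadhan inequality to the number of unbalanced times up to $T$. Its mean is at most $(R_T/2+\log C')/\lambda$, which proves \eqref{eq:n1}.

Let $4b=\min\{\mu_\delta(c):c\text{ a cell},\ |\delta|\le K+B\}>0$. Suppose that at least half of the times $1,\dots,t$ are ordinary. Then the conditional probabilities of visiting a given cell at these times add up to at least $2bt$. By the Azuma--Hoeffding inequality, the probability that this happens and $N_t(c)<bt$ is at most $e^{-2b^2t}$, which is summable. The number of $t\le T$ for which more than half of $1,\dots,t$ are exceptional is at most twice the number of exceptional times up to $T$. Now \eqref{eq:exc} gives \eqref{eq:n2}.

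\section{Proof of Lemma~\ref{lm:minimax}}\label{app:minimax}

The set $\mathcal R$ is convex. Indeed, tossing a coin between two controllers defines a controller, because the law of the coin given the trajectory does not depend on $f$. Predictors may be randomized by definition.

The functions in $\mathcal R$ are bounded by $4B^2T$, and they are uniformly equicontinuous on $\Lambda$. To see this, note that for $|\delta|\le2B$ Cauchy--Schwarz gives
\begin{align*}
\mu_\delta(|f-f'|^2)\le2Be^{2B^2}\|f-f'\| .
\end{align*}
So, as $\|f-f'\|\to0$, both the expected change in the loss and the divergence between the two laws of the data tend to zero, uniformly over procedures. Pinsker's inequality gives the claim.

By the Arzel\`a--Ascoli theorem, there is a finite $\mathcal R_0\subset\mathcal R$ such that every member of $\mathcal R$ is uniformly within $1$ of a member of $\mathcal R_0$. Suppose that each $\rho\in\mathcal R_0$ exceeds $h+2$ at some point $f_\rho$. Then $h$ is finite on the finite set $F=\{f_\rho\}$, and every member of $\mathcal R$ exceeds $h+1$ somewhere on $F$. The separating hyperplane theorem in $\Reals^F$ gives a prior $\pi$ on $F$ with $\pi(\rho)\ge\pi(h)+1$ for all $\rho\in\mathcal R$. This contradicts the hypothesis.

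\section{Proof of \eqref{eq:ell}}\label{app:ell}

Since $\beta>1/2$, Cauchy--Schwarz shows that $\Lambda$ is bounded and totally bounded in the uniform norm. By Theorem~\ref{thm:cap}, \eqref{eq:PC}, \eqref{eq:unif} and Lemma~\ref{lm:minimax}, it suffices to bound $I_T$ from above for finitely supported priors, and from below for one prior.

Consider any prior on a finite-dimensional space of coefficient sequences. Let $\Sigma=\E\theta\theta^{\mathsf T}$ and $G_{kl}=\sum_{j\le T}\varphi_k(X_j)\cdot\varphi_l(X_j)$, so that $\E G=TI$. The Gaussian maximum-entropy bound and the inequalities of Jensen and Hadamard give
\begin{align}\label{eq:had}
I_T\le\tfrac12\E\log\det\big(I+\Sigma^{1/2}G\Sigma^{1/2}\big)\le\tfrac12\sum_k\log(1+T\Sigma_{kk}).
\end{align}
The first step is an equality for centered Gaussian priors. Under the constraint $\sum_kk^{2\beta}\Sigma_{kk}\le Q$, the right side is maximized by water-filling:
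\begin{align*}
\Sigma_{kk}=\tau_k=T^{-1}\big((m/k)^{2\beta}-1\big)_+,\qquad\sum_{k\le m}(m^{2\beta}-k^{2\beta})=QT .
\end{align*}
Thus $m\sim\big((2\beta+1)QT/(2\beta)\big)^{1/(2\beta+1)}$, and the maximum is $\beta\sum_{k\le m}\log(m/k)\sim\beta m$.

For the lower bound, fix $0<\eps<1$ and take independent $\theta_k\sim N(0,(1-\eps)\tau_k)$ for $k\le m$. On these coordinates, the expected squared Frobenius norm of $G/T-I$ is $O(m^2/T)\to0$. So $G\succeq(1-\eps)TI$ with probability $1-o(1)$, and
\begin{align*}
I_T\ge\big((1-\eps)^2-o(1)\big)\beta m .
\end{align*}
Let $E$ be the event that $\theta$ lies in the ellipsoid, and let $q=\PP(E^c)$. Since $k^{2\beta}\tau_k=O(1/m)$, Chebyshev's inequality gives $q\to0$. Given $E^c$, the second moments are at most $\tau_k/q$. Conditioning on the indicator of $E$ and using \eqref{eq:had} on $E^c$, we get
\begin{align*}
I_T\le\log2+\Cp_T+q\Big(O(m)+\frac m2\log\frac1q\Big)=\Cp_T+o(m).
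\end{align*}
Letting $\eps\to0$ gives $R_T^*\sim2\beta m$. Restoring $\sigma$ yields \eqref{eq:ell}.

\end{document}
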